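# Beating Factor 7 for One-Round Distributed Fair k-Center by Random Data Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

In massively parallel computation (MPC), the input is often assigned to machines at random. We show that this helps for data-summarization fair k-center, which asks for a minimum-radius cover of $n$ points by at most $k$ centers under quotas on $m$ groups. With one transmission from $\ell$ workers to a coordinator, the best previous polynomial-time factor in general metrics is $7+\varepsilon$. On a random partition, we obtain factor **5** with high probability, in one round and polynomial time, with exact quotas and no knowledge of the optimal radius. Each worker sends $\tilde O(k^2m)$ points. For every fixed $k$ and $m$, polylogarithmic messages give factor **3**, which is optimal for sublinear communication. If the partition is arbitrary but the workers share a random sample of about $n/\ell$ points, we obtain factor **4** with at most $\ell k(m+1)$ transmitted points in expectation. Under either kind of placement, a factor below 4 in polynomial time with polynomially sublinear communication would imply $\mathrm{NP}=\mathrm{RP}$.

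## 1 Introduction

A good summary of a dataset has a representative near every record. The k-center objective expresses this by minimizing $\mathrm{cost}(C)=\max_{p\in P}d(p,C)$ over small subsets $C$ of a metric space $(P,d)$. The objective ignores group membership, so one group may dominate the summary (Kleindessner et al., 2019).

*Data-summarization fair k-center* (DSFkC) prevents this by allowing at most $k_j$ centers from group $G_j$. Whether a point is a useful center then depends on how its group's quota is spent elsewhere.

We consider the setting in which $\ell$ workers simultaneously send subsets of their data to a coordinator. Anonymous (2027) gives a 7-approximation by running farthest-first traversal on every local group. If $r^*$ is the optimal radius, an input point is within $4r^*$ of one of the coordinator's pivots, and each pivot receives a center within $3r^*$. The second term is large because a worker holding an optimal center does not know the pivots and may discard that center.

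Our starting point is that, on a random partition, a worker can generate pivots with the *same distribution* as another worker's. It prunes its candidates against these simulated pivots. For some actual pivot set, every pivot then has a transmitted center of the required group within $r^*$. A separate step transmits all points with few neighbors, so every untransmitted point is within $4r^*$ of those pivots. This gives factor 5.

### 1.1 Related Work

**Centralized fair center selection.** Chen et al. (2016) give a 3-approximation for matroid center by assigning nearby centers to separated pivots. Jones et al. (2020) give a fast matching-based algorithm for group quotas. Thejaswi (2026) proves that factor 3 is optimal for prescribed group counts unless $\mathrm P=\mathrm{NP}$.

**Streaming fair center selection.** Chiplunkar et al. (2020) achieve $3+\varepsilon$ with one pass to find pivots and another to find centers near them. Our pruning step replaces that second pass. Guo et al. (2026) achieve $5+\varepsilon$ in one pass, and Lin et al. (2026) study the Euclidean case. These algorithms maintain one state over the entire input, which simultaneous workers cannot do.

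**Distributed fair center selection.** Chiplunkar et al. (2020) obtain $17+\varepsilon$ in one round, and Wu et al. (2024) obtain $4+\varepsilon$ with communication exponential in the doubling dimension. The closest work is Anonymous (2027), which achieves 7 when $r^*$ is known and $7+\varepsilon$ otherwise, using $km$ points per worker. We reuse its group-wise summaries and flow network. It also rules out factors below 5 with sublinear communication on worst-case partitions with $\Theta(n)$ workers. Without quotas, Malkomes et al. (2015) obtain factor 4, and Chiplunkar et al. (2020) give a matching lower bound for worst-case placement.

**Random placement and sampling.** Mirrokni & Zadimoghaddam (2015) and Barbosa et al. (2015) use random partitions for submodular maximization. Like them, we analyze only what happens to the elements of one optimal solution. Ceccarello et al. (2019) use random partitions to shrink summaries for k-center with outliers, and Liu & Vondrák (2019) give all machines a common sample. Our other tools are sample-and-prune (Kumar et al., 2015; Im & Moseley, 2015), double sampling (Haussler & Welzl, 1987), peeling (Agarwal et al., 2008), and the sampling lemma of Gärtner & Welzl (2001).

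### 1.2 Contributions

All our algorithms use one round, work in every metric, and do not need $r^*$.

- **Random partitions.** We give a polynomial-time 5-approximation with $\tilde O(k^2m)$ points per worker (Theorem 1). If a total quota excess of $\varepsilon k$ is allowed, $\tilde O(km/\varepsilon)$ points suffice (Corollary 1).
- **Shared sample.** For any partition, a common random sample gives a polynomial-time 4-approximation with $O(\ell km)$ transmitted points in expectation (Theorem 2).
- **Fixed k.** On random partitions, messages of expected size $(km\log n)^{O(k)}$ give a 3-approximation (Theorem 3).
- **Lower bounds.** Factor 3 in Theorem 3 is optimal. Factor 4 in Theorem 2 is optimal unless $\mathrm{NP}=\mathrm{RP}$ (Section 4).

Each improvement relies on random placement, and the initial placement is not counted as communication. We do not improve factor 7 for worst-case partitions without a shared sample. The messages in Theorem 1 exceed those of Anonymous (2027) by a factor of $\tilde O(k)$.

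## 2 Preliminaries

Write $[q]=\{1,\dots,q\}$ and $d(p,A)=\min_{a\in A}d(p,a)$, with $d(p,\emptyset)=\infty$. The $n\ge1$ points of $P$ have distinct identifiers. The notation $\tilde O$ hides powers of $\log(nk/\delta)$, where $\delta\in(0,1)$ is the failure probability.

**Definition 1 (DSFkC).** *The set $P$ is partitioned into groups $G_1,\dots,G_m$ with integer quotas $k_j\ge0$ summing to $k$. A set $C\subseteq P$ is feasible if $|C\cap G_j|\le k_j$ for all $j$. The task is to find a feasible set of minimum cost.*

Let $g(p)$ be the group index of $p$. Fix an optimal solution $C^*$ of cost $r^*<\infty$, independently of all random choices. Let $c^*(p)$ be a point of $C^*$ nearest to $p$.

**Definition 2 (One-round protocols).** *Worker $i\in[\ell]$ holds part $P_i$ of a partition of $P$ and knows $n$ and the quotas. It sends one subset of $P_i$, possibly with tags, to the coordinator. The coordinator selects centers from the union $\Phi$ of these subsets. Each party sees distances only among points it holds or receives.*

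In a *random partition*, each point goes to an independent, uniformly random worker. A *shared sample* contains each point independently with probability $1/\ell$, and every worker holds a copy of it. We write $n_\Phi=|\Phi|$.

**Definition 3 (Pivots).** *The pivots of $A\subseteq P$, denoted $\mathrm{Gon}(A)$, are the first $\min\{k,|A|\}$ points of its farthest-first traversal (Gonzalez, 1985). The starting point and all ties are decided by smallest identifier. For $R\ge0$, let $\Psi_A(R)$ be the longest prefix of this sequence that is $2R$-separated, meaning that its pairwise distances exceed $2R$.*

**Definition 4 (Improvement).** *A point $c$ improves a set $W$ on a set $B$ if some $u\in\mathrm{Gon}(B)$ satisfies*
$$d(u,c)<d(u,W\cap G_{g(c)}).$$

A point of $W$ never improves $W$. If $c$ improves a superset of $W$ on $B$, then it also improves $W$ on $B$.

## 3 A 5-Approximation in General Metrics

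Throughout this section the partition is random. The workers first build summaries, and the coordinator then tests several pivot sets by maximum flow. Proofs are in Appendix A. We use the parameters
$$\lambda=\lceil4\log_2(4nk/\delta)\rceil,\quad N=k\lambda,\quad M=2\lambda N,\quad z=2Nkm,\quad h=(M+1)\lambda .$$

### 3.1 Local computation

**Key idea.** Each worker splits its data into $M$ random blocks. The first $N$ blocks of worker 1 are the *reference blocks* $B_1,\dots,B_N$, and their pivots are sent to the coordinator. Every other worker prunes one half of its blocks against the pivots of the other half. Each iteration uses a fresh batch of blocks, which is exchangeable with the reference blocks. A point that is useless for the batch is therefore unlikely to be useful for many reference blocks.

**Algorithm 1: Summary of worker $i$**

```
Γ_i ← union over j ∈ [m] of Gon(P_i ∩ G_j)
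L_i ← ∅
repeat h times: L_i ← L_i ∪ Gon(P_i \ L_i)                     // peeling
Put each point of P_i in one of M blocks, independently and uniformly
if i = 1 then
    W_i ← the pivots of B_1,…,B_N, tagged by block and position
    for each of these pivots u and each group j present in P_1:
        add to W_i a point of P_1 ∩ G_j nearest to u
else
    H, H' ← the first and the last M/2 blocks
    W_i ← Prune(H, H') ∪ Prune(H', H)
Send Γ_i ∪ L_i ∪ W_i

Prune(H, H'):
    Q ← all points in the blocks of H;  W ← ∅
    for t ← 1 to λ:
        move a uniformly random set of min{z, |Q|} points from Q to W
        batch t ← blocks number (t−1)N+1,…,tN of H'
        delete from Q every point that improves W on no block of batch t
    return W
```

The first lemma is the standard guarantee of farthest-first traversal.

**Lemma 1 (Pivot covering).** *For all $A\subseteq P$, $R\ge0$ and $p\in A$, we have $d(p,\Psi_A(R))\le2\max\{R,r^*\}$. In particular, every $p\in P_i$ is within $2r^*$ of a point of $\Gamma_i$ in its own group.*

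**Lemma 2 (Block covering).** *With probability at least $1-\delta/2$, every $p\in P\setminus\Phi$ satisfies $d(p,B_a)\le2r^*$ for all $a\in[N]$.*

**Lemma 3 (Witness preservation).** *With probability at least $1-\delta/2$, every $c\in C^*$ improves $\Phi$ on fewer than $\lambda$ reference blocks.*

Since $N=k\lambda$, Lemma 3 leaves a reference block on which no optimal center improves $\Phi$. We call such a block *good*.

**Lemma 4 (Local complexity).** *Worker $i$ sends $O(k^2\lambda^2(m+\lambda))$ points. With constant-time distance evaluations, it runs in time $O(k^2\lambda^3(|P_i|+m))$.*

### 3.2 Coordinator computation

The coordinator uses two kinds of pivots. Those from a reference block also serve untransmitted points, so they must receive a center within $R$. The others serve only transmitted points, so a center within $3R$ is enough.

**Algorithm 2: Coordinator test at radius $R$**

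```
for a ← 1 to N:
    Ψ_0 ← Ψ_{B_a}(R)
    Extend Ψ_0, in identifier order, to a maximal 2R-separated Ψ ⊆ Φ;
        go to the next a as soon as |Ψ| > k
    ρ(u) ← R for u ∈ Ψ_0;  ρ(u) ← 3R for u ∈ Ψ \ Ψ_0
    Build a network with arcs
        source → u  of capacity 1,   for u ∈ Ψ
        u → j       of capacity 1,   if some w(u,j) ∈ Φ ∩ G_j is within ρ(u) of u
        j → sink    of capacity k_j, for j ∈ [m]
    Compute an integral maximum flow
    if its value is |Ψ| then return C = {w(u,j) : arc u → j carries flow}
return FAIL
```

**Lemma 5 (Completeness).** *If some reference block is good, Algorithm 2 succeeds for every $R\ge r^*$.*

**Lemma 6 (Soundness).** *If Algorithm 2 returns $C$ in iteration $a$, then $C$ is feasible and*
$$d(x,C)\le5R\ \text{ for }x\in\Phi,\qquad d(x,C)\le2\max\{R,r^*\}+R\ \text{ for }x\in B_a.$$

**Theorem 1.** *On a random partition of any DSFkC instance, there is a polynomial-time one-round protocol that, with probability at least $1-\delta$, returns a feasible $C$ with*
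$$\mathrm{cost}(C)\le5r^*.$$
*No party needs to know $r^*$. Each worker sends $O(k^2\lambda^2(m+\lambda))=\tilde O(k^2m)$ points. The coordinator runs in time $O\big((n_\Phi^2+N(kn_\Phi+k^2m))\log(2n_\Phi)\big)$.*

**Handling unknown $r^*$.** Algorithm 2 uses $R$ only in comparisons $d(x,y)\le cR$ with $x,y\in\Phi$ and $c\in\{1,2,3\}$. Define
$$\mathcal R=\{d(x,y)/c:\ x,y\in\Phi,\ c\in\{1,2,3\}\},$$
which contains 0. Let $R_0$ be the largest element of $\mathcal R$ that is at most $r^*$. The test behaves identically at $R_0$ and at $r^*$. Hence, if it succeeds for all $R\ge r^*$, it succeeds at every element of $\mathcal R$ from $R_0$ upward. Binary search finds a successful $R\in\mathcal R$ that is zero or has a failing predecessor, and therefore $R\le R_0\le r^*$. No monotonicity below $R_0$ is needed.

**Extensions.** The first extension trades quota excess for message size.

**Corollary 1.** *For $\varepsilon\in[1/k,1]$, messages of $O(k\lambda^2(m+\lambda)/\varepsilon)$ points suffice to find in polynomial time, with probability at least $1-\delta$, a set $C$ satisfying*
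$$|C|\le k,\qquad \mathrm{cost}(C)\le5r^*,\qquad \sum_j\max\{0,|C\cap G_j|-k_j\}\le\varepsilon k.$$

The next two results keep the quotas exact and lower the factor. They are proved in Appendices B and C.

**Theorem 2.** *Given any partition and a shared sample, there is a polynomial-time one-round protocol that always returns a feasible set of cost at most $4r^*$. Its expected total communication is at most $\ell k(m+1)$ points.*

**Theorem 3.** *On a random partition, there is a one-round protocol that returns a feasible set of cost at most $3r^*$ with probability at least $1-\delta$. Each worker sends $(km\lambda)^{O(k)}$ points in expectation. The running time is polynomial for every fixed $k$.*

## 4 Lower Bounds under Random Placement

Both bounds apply to randomized protocols as in Definition 2, with tags of any length. They are proved in Appendix D.

**Proposition 1 (Gap three).** *Fix $k\ge1$, $t\ge2$ and $n\ge t+k$. Suppose a protocol for random partitions sends at most $s$ points in total, in expectation, on every $n$-point instance. On some instance with at most three groups, it achieves a factor below 3 with probability at most*
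$$\frac1t+\frac t\ell+\frac{s}{n-t-k+1}.$$

For $t=\lceil\sqrt\ell\rceil$ and $s=o(n)$, this is $O(\ell^{-1/2})+o(1)$ as $n\to\infty$.

**Proposition 2 (Gap four in polynomial time).** *Fix $c\ge0$ and $\varepsilon\in(0,1)$. Suppose a polynomial-time protocol sends at most $(k\ell)^cn^{1-\varepsilon}$ points in total, in expectation. Suppose also that it achieves a factor below 4 with probability at least $1/2$ on every randomly partitioned three-group instance, for every $\ell$. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the workers also have a shared sample.*

## 5 Conclusion

A random partition lets workers anticipate pivots they never see, which lowers the polynomial-time one-round factor for fair k-center from 7 to 5. The optimal factor is 3 for fixed $k$. With a shared sample, the optimal polynomial-time factor is 4 unless $\mathrm{NP}=\mathrm{RP}$. For random partitions alone and unrestricted $k$, the gap between 4 and 5 remains open. We also do not know whether $\tilde O(km)$ points per worker give factor 5 with exact quotas.

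## A Proofs for Section 3

Since $\lambda\ge8$, we have
$$\lambda2^{-\lambda}\le2^{-\lambda/2}\le\frac{\delta}{16n^2k^2}.\tag{1}$$

Every point lies in an independent, uniformly random one of the $\ell M$ blocks. Fix a collection of blocks and condition on the contents of all other blocks. The contents of the chosen blocks are then *exchangeable*: permuting them preserves their joint distribution. Suppose we mark each chosen block by the same rule applied to its contents. Given the number of marks, the marked positions form a uniformly random subset of that size.

**Proof of Lemma 1.** Let $\Psi=\Psi_A(R)$. If $\Psi$ is a proper prefix of $\mathrm{Gon}(A)$, the next pivot is within $2R$ of $\Psi$. That pivot is a farthest point of $A$ from $\Psi$, so the claim holds. The case $\Psi=A$ is trivial.

Otherwise $|\Psi|=k<|A|$. Let $x\in A$ be farthest from $\Psi$. Insertion distances in the traversal are nonincreasing, so the $k+1$ points of $\Psi\cup\{x\}$ have pairwise distances at least $d(x,\Psi)$. Two of them share an optimal center, which gives $d(x,\Psi)\le2r^*$.

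For the second statement, take $A=P_i\cap G_{g(p)}$ and $R=0$. ∎

**Proof of Lemma 2.** Fix $p$ and $a$. Condition on the block containing $p$, say on worker $i$. Define
$$X=\{x\in(P_i\cup B_a)\setminus\{p\}:\ d(x,p)\le2r^*\}.$$
If $p\notin\Phi$, then $p$ survives all $h$ peeling steps. By Lemma 1, each step removes a point within $2r^*$ of $p$. These points are distinct, so $|X|\ge h$.

The set $P_i\cup B_a$ is a union of at most $M+1$ blocks. Given $X$, each point of $X$ therefore lies in $B_a$ independently with probability at least $1/(M+1)$. Hence
$$\Pr[p\notin\Phi,\ d(p,B_a)>2r^*]\le\Pr[|X|\ge h,\ X\cap B_a=\emptyset]\le\Big(1-\frac1{M+1}\Big)^h\le e^{-\lambda}.$$
A union bound over the $nN\le nk\lambda$ pairs $(p,a)$ and inequality (1) finish the proof. ∎

**Proof of Lemma 3.** For the analysis, give each iteration of each call to Prune an independent random permutation of $P$. The iteration samples the first $\min\{z,|Q|\}$ points of $Q$ in that order.

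*Step 1: all pools $Q$ end empty.* Condition on all blocks and on the earlier iterations of a call. Let $q=|Q|$ at the start of the current iteration. If $q\le z$, the pool becomes empty. Otherwise let $S$ be the sampled $z$-subset, and let $U$ be the set of pivots of the current batch, so $|U|\le Nk$.

A point $c\in Q\setminus S$ survives only if, for some $u\in U$, it is the unique nearest point to $u$ in $(S\cup\{c\})\cap G_{g(c)}$. In any fixed $(z+1)$-subset of $Q$, at most $|U|m$ points have this property. Counting pairs $(S,c)$ bounds the expected number of survivors by
$$\frac{\binom q{z+1}}{\binom qz}\,Nkm=\frac{q-z}{z+1}\,Nkm\le\frac q2.$$
The initial pools are disjoint, so the expected total size of all final pools is at most $n2^{-\lambda}$. Thus all are empty except with probability $n2^{-\lambda}$.

*Step 2: a deleted center matters for few reference blocks.* Fix $c\in C^*$ and $t\in[\lambda]$. Condition on the block containing $c$, and suppose it is not on worker 1. Consider the call whose initial pool contains $c$. Let $W^t$ be its set $W$ just after the sampling step of iteration $t$.

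Choose the $2N$ blocks consisting of this call's batch $t$ and the reference blocks. Condition on all other blocks and on the call's permutations. This fixes $W^t$, which depends only on the initial pool, the earlier batches, and the permutations. Mark a chosen block if $c$ improves $W^t$ on it.

Suppose $c$ is deleted in iteration $t$ and improves $\Phi$ on at least $\lambda$ reference blocks. Then no block of batch $t$ is marked. Since $W^t\subseteq\Phi$, at least $\lambda$ reference blocks are marked. Given exactly $x\ge\lambda$ marks, exchangeability shows that all of them fall on reference blocks with probability
$$\binom Nx\Big/\binom{2N}x\le2^{-x}\le2^{-\lambda}.\tag{2}$$
Summing over $c$ and $t$ gives failure probability at most $k\lambda2^{-\lambda}$.

By (1), the failure probabilities of the two steps sum to less than $\delta/2$. Outside these events, each optimal center not on worker 1 is either transmitted or deleted, and in both cases it improves $\Phi$ on fewer than $\lambda$ reference blocks. A center on worker 1 improves $\Phi$ on none, because that worker sends the nearest point of each group to every reference pivot. ∎

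**Proof of Lemma 4.** We have $|\Gamma_i|\le km$, $|L_i|\le hk$, and $|W_i|\le\max\{2\lambda z,\,Nk(m+1)\}$. The sum is $O(Nk\lambda(m+\lambda))$. Peeling takes time $O(hk(|P_i|+1))$. Each pruning iteration takes time $O(Nk(|P_i|+m))$, by tabulating $d(u,W\cap G_j)$ for every batch pivot $u$ and group $j$. The remaining steps fit within these bounds. Substituting the parameters proves the lemma. ∎

**Proof of Lemma 5.** Consider the iteration for a good block. The set $\Psi$ is $2R$-separated and $R\ge r^*$, so $u\mapsto c^*(u)$ is injective on $\Psi$. In particular, $|\Psi|\le k$.

Let $j(u)=g(c^*(u))$. For $u\in\Psi_0$, goodness gives
$$d(u,\Phi\cap G_{j(u)})\le d(u,c^*(u))\le R.$$
For any other $u\in\Psi$, Lemma 1 gives a point of $\Phi\cap G_{j(u)}$ within $2r^*$ of $c^*(u)$, and hence within $3R$ of $u$. Thus every arc $u\to j(u)$ exists. By injectivity, routing one unit along each of them puts at most $|C^*\cap G_j|\le k_j$ units on group $j$. ∎

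**Proof of Lemma 6.** The sink capacities enforce the quotas. Every $x\in\Phi$ is within $2R$ of $\Psi$ by maximality, and every point of $\Psi$ is within $3R$ of $C$. Every $x\in B_a$ is within $2\max\{R,r^*\}$ of $\Psi_0$ by Lemma 1, and every point of $\Psi_0$ is within $R$ of $C$. ∎

**Proof of Theorem 1.** The conclusions of Lemmas 2 and 3 hold together with probability at least $1-\delta$. A good block then exists. By Lemma 5, the search over $\mathcal R$ returns a feasible $C$ at some radius $R\le r^*$, in some iteration $a$. The block $B_a$ need not itself be good.

If $p\in\Phi$, Lemma 6 gives $d(p,C)\le5r^*$. If $p\notin\Phi$, Lemma 2 gives $x\in B_a$ with $d(p,x)\le2r^*$, and Lemma 6 gives $d(x,C)\le3r^*$. Hence $\mathrm{cost}(C)\le5r^*$.

Lemma 4 bounds the messages. One iteration of Algorithm 2 takes time $O(kn_\Phi+k^2m)$, since the network has $O(km)$ arcs and needs at most $k$ augmentations. Sorting $\mathcal R$ and running the binary search give the stated time. ∎

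**Proof of Corollary 1.** Set $N=\lceil\lambda/\varepsilon\rceil\le k\lambda$, and define $M,z,h$ from $N$ as before. The proofs of Lemmas 2 and 3 still apply, and messages have size $O(Nk\lambda(m+\lambda))$.

By Lemma 3 and averaging, on some reference block at most $k\lambda/N\le\varepsilon k$ optimal centers improve $\Phi$. For this block and any $R\ge r^*$, the proof of Lemma 5 routes all but at most $\varepsilon k$ points of $\Psi$. Let Algorithm 2 accept flows of value at least $|\Psi|-\varepsilon k$ and add the unrouted points of $\Psi$ to $C$. Then $|C|\le|\Psi|\le k$ and the total excess is at most $\varepsilon k$. The distance bounds and the radius search are unchanged. ∎

## B A 4-Approximation with a Shared Sample

Say that $p$ *violates* $A$ if $p\notin A$ and $p\in\mathrm{Gon}(A\cup\{p\})$. Part (ii) below is the sampling argument of Gärtner & Welzl (2001).

**Lemma 7 (Violators).** *(i) If $p$ does not violate $A$, then $d(p,\Psi_A(R))\le2\max\{R,r^*\}$ for all $R\ge0$. (ii) If $A$ contains each point independently with probability $\pi>0$, the expected number of its violators is at most $k(1/\pi-1)$.*

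**Proof.** (i) Either $p\in A$, or the traversal of $A\cup\{p\}$ never selects $p$ as a pivot. In both cases $A$ and $A\cup\{p\}$ have the same pivot sequence. Apply Lemma 1 to $A\cup\{p\}$.

(ii) The event $p\in\mathrm{Gon}(A\cup\{p\})$ is independent of whether $p\in A$. Therefore
$$\Pr[p\text{ violates }A]=\frac{1-\pi}{\pi}\Pr[p\in\mathrm{Gon}(A)].$$
Sum over $p$ and use $|\mathrm{Gon}(A)|\le k$. ∎

**Proof of Theorem 2.** Let $S$ be the shared sample. Worker $i$ sends:

- its points in $\mathrm{Gon}(S)$, tagged by position;
- its points that violate $S$;
- a nearest point of each nonempty $P_i\cap G_j$ to each pivot of $S$.

By Lemma 7(ii), the expected total is at most $k+k(\ell-1)+\ell km=\ell k(m+1)$.

At radius $R$, the coordinator sets $\Psi_0=\Psi_S(R)$. It forms $\Psi$ by adding a maximal $2R$-separated subset of $\{x\in\Phi:d(x,\Psi_0)>3R\}$, chosen in identifier order. It then runs the flow test with $\rho(u)=R$ for every $u\in\Psi$.

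Suppose $R\ge r^*$. For $u\in\Psi_0$, the worker holding $c^*(u)$ sent a point of the same group within $r^*$ of $u$. For $u\in\Psi\setminus\Psi_0$, we have $d(c^*(u),\Psi_0)>3R-r^*\ge2R$. By Lemma 7(i), $c^*(u)$ violates $S$ and was sent. Since $\Psi$ is $2R$-separated, the routing in Lemma 5 shows that the test succeeds.

The search over $\mathcal R$ therefore returns a feasible $C$ at some $R\le r^*$. Every transmitted point is within $3R$ of $\Psi$, hence within $4R$ of $C$. Every other point is within $2r^*$ of $\Psi_0$ by Lemma 7(i), hence within $3r^*$ of $C$. ∎

## C A 3-Approximation for Fixed k

**Proof of Theorem 3.** Each worker splits its data at random among $k+1$ simulated workers. At the cost of a factor $k+1$ in message size, we may thus assume $\ell\ge k+1$. Keep $\lambda$ and set
$$N=4k\lambda,\quad z=2Nkm,\quad b=\lambda z+1,\quad K=2\lambda b^k,\quad M=2K.$$
Each half of a worker's $M$ random blocks has $K\ge\lambda N$ blocks, so Prune is well defined.

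*Messages.* Every worker $i$, including worker 1, sends $\Gamma_i$, the outputs of both Prune calls, the tagged pivots of all its blocks, and every local point that violates one of its blocks.

By Lemma 7(ii), a block has at most $k(\ell M-1)$ violators in expectation. Given the block, each violator lies on the same worker with probability $(M-1)/(\ell M-1)$. The expected message size is thus at most $km+2\lambda z+kM^2=(km\lambda)^{O(k)}$.

*Coordinator.* For $i\in[k+1]$, call the first $K$ blocks of worker $i$ its reference blocks. A pair $(C,R)$ is *valid* if:

1. $C\subseteq\Phi$ is feasible, and $d(x,C)\le3R$ for all $x\in\Phi$;
2. for some $i\in[k+1]$, at least $\lambda$ reference blocks $B$ of worker $i$ have every point of $\Psi_B(R)$ within $R$ of $C$.

The coordinator enumerates all $R\in\mathcal R$ and all subsets of $\Phi$ of size at most $k$. It returns the set $C$ of a valid pair with least $R$. This takes polynomial time for fixed $k$.

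*Three events.* For $c\in C^*$, let $W_c$ be the output of the Prune call whose initial pool contains $c$. We claim that the following hold together with probability at least $1-\delta$.

- **(E1)** All pools end empty.
- **(E2)** For all $i\in[k+1]$, each $c\in C^*\setminus P_i$ improves $W_c$ on fewer than $K/(2k)$ reference blocks of worker $i$.
- **(E3)** For all $i\in[k+1]$, each $p\notin\Phi$ violates fewer than $\lambda$ reference blocks of worker $i$.

By Step 1 of Lemma 3, (E1) fails with probability at most $n2^{-\lambda}$.

If (E1) holds, a center that breaks (E2) was deleted in some iteration $t$. Repeat Step 2 of Lemma 3 with batch $t$ and the $K$ reference blocks of worker $i$. At least $K/(2k)$ of these $N+K\le2K$ exchangeable blocks are marked, and batch $t$ misses all marks. This has probability at most $(1-1/(4k))^N\le e^{-\lambda}$. The sum over $i,c,t$ is at most $(k+1)k\lambda e^{-\lambda}$.

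For (E3), an untransmitted point violates no block of its own worker. This settles the case $p\in P_i$. Otherwise, condition on the block containing $p$. The $K$ blocks in the opposite half of its worker are exchangeable with the reference blocks of worker $i$. Marking the blocks that $p$ violates, the calculation in (2) gives failure probability at most $2^{-\lambda}$. The sum over $p,i$ is at most $n(k+1)2^{-\lambda}$.

By (1), the three bounds sum to less than $\delta$. Assume (E1)–(E3) from now on.

*Completeness.* Some worker $i\in[k+1]$ holds no point of $C^*$. By (E2), it has at least $K/2=\lambda b^k$ reference blocks on which no $c\in C^*$ improves $W_c$.

Take such a block $B$ and a center $c\in C^*$. At most one $u\in\Psi_B(r^*)$ has $c^*(u)=c$. If this $u$ exists, choose $w_c(B)\in W_c\cap G_{g(c)}$ within $r^*$ of it. Otherwise put $w_c(B)=\bot$. Since $|W_c|\le\lambda z$, there are at most $b^k$ possible tuples $(w_c(B))_{c\in C^*}$. Hence $\lambda$ blocks share one tuple $(w_c)$.

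Replace each entry $w_c=\bot$ by a point of $\Phi\cap G_{g(c)}$ within $2r^*$ of $c$, which exists by Lemma 1. Let $C$ be the set of entries. Every entry is now in the group of its center $c$ and within $2r^*$ of $c$. Thus $C$ is feasible and covers $P$ within $3r^*$. It also covers $\Psi_B(r^*)$ within $r^*$ for each of the $\lambda$ blocks. So $(C,r^*)$ is valid, and therefore $(C,R_0)$ is valid.

*Soundness.* The returned pair has $R\le r^*$, so transmitted points are within $3r^*$ of $C$. Let $p\notin\Phi$. By (E3), one of the blocks $B$ in condition 2 is not violated by $p$. Lemma 7(i) gives $d(p,C)\le2r^*+R\le3r^*$. ∎

## D Proofs for Section 4

Both proofs hide special points among equidistant ones, a device used for worst-case placement by Chiplunkar et al. (2020). We run the protocol on a *base* instance and a *planted* instance with the same identifiers, groups, placement and coins. If no worker holds both endpoints of a changed distance, all messages agree. If, in addition, no special point is transmitted, the outputs agree.

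**Proof of Proposition 1.** The base instance has $t$ blue points with quota 1, $D=n-t-k+1$ red points with quota 0, and $k-1$ green points with quota $k-1$. Red–blue distances are 1. Red–red and blue–blue distances are 2. Every green point is at distance 3 from all other points.

To plant, choose a special red point $p$ and a blue point $v$ independently and uniformly. Set $d(p,v')=3$ for every blue $v'\ne v$. All distances lie in $\{1,2,3\}$, and no pair at distance 3 has a common neighbor at distance 1. Both instances are therefore metrics.

In the planted instance, $v$ and the green points have cost 1, which is optimal. Every feasible set that omits $v$ leaves $p$ at distance at least 3.

The point $p$ shares a worker with a blue point with probability at most $t/\ell$. It is transmitted in the base run with probability at most $s/D$. Outside these events the outputs agree. The base output is independent of $v$, so it is feasible and contains $v$ with probability at most $1/t$. Averaging over $(p,v)$ yields a planted instance with the stated bound. ∎

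**Proof of Proposition 2.** We reduce from Set Cover, which is NP-complete (Karp, 1972). The input is a nonempty universe $U$, a family $\mathcal F$ of subsets, and a budget $t\le|\mathcal F|$. Put $q=|U|+|\mathcal F|$ and $\ell=24q^2$.

*Base instance.* Each element of $U$ is a red point. Each $F\in\mathcal F$ contributes a green hub $y_F$ and a cloud $A_F$ of $D$ blue points. The red, blue and green quotas are $0$, $t$ and $|\mathcal F|$. Distances between distinct points are as follows.

| Pair | Distance |
|---|---|
| $y_F$ and a point of $A_F$ | 1 |
| two points of one cloud, or two elements | 2 |
| an element $e\in F$ and a point of $A_F$ | 3 |
| every other pair | 4 |

Here $k\le2q$ and $n\le2qD$. We can therefore choose $D$ polynomial in $q$ with $(k\ell)^cn^{1-\varepsilon}\le D/8$.

*Planted instance.* Suppose a cover $\mathcal C$ of size at most $t$ exists. Assign each element to one set of $\mathcal C$ that contains it. For each $F\in\mathcal C$, choose a uniformly random special point $c_F\in A_F$. Call all other blue points ordinary. Set $d(c_F,y_F)=3$. Set $d(c_F,e)=1$ for elements $e$ assigned to $F$, and $d(c_F,e)=3$ for all other elements.

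All distances lie in $\{1,2,3,4\}$. A violated triangle inequality must therefore involve a path $x,y,v$ with $d(x,y)=1$ and $d(y,v)\le2$. The table lists all such paths in both instances.

| $x$ | $y$ | $v$ | Path length | $d(x,v)$ |
|---|---|---|---|---|
| $y_F$ | ordinary in $A_F$ | in $A_F$ | 3 | at most 3 |
| ordinary in $A_F$ | $y_F$ | ordinary in $A_F$ | 2 | 2 |
| $c_F$ | assigned to $F$ | another element | 3 | at most 3 |
| assigned to $F$ | $c_F$ | assigned to $F$ | 2 | 2 |
| assigned to $F$ | $c_F$ | ordinary in $A_F$ | 3 | 3 |

Hence both instances are metrics. In the planted instance, the hubs and special points form a feasible set of cost 1, so $r^*=1$.

*Reduction.* Simulate the protocol on the base instance, which can be built without knowing a cover. Accept if the sets whose clouds meet the output form a cover of size at most $t$. This takes polynomial time and never accepts a no-instance.

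For a yes-instance, compare this run with the planted run. Consider the event that a special point shares a worker with a non-blue point, or that the shared sample contains a special or non-blue point. Its probability is at most
$$\frac{tq+t+q}{\ell}\le\frac18.$$
The special points are independent of the base run, so one of them is transmitted in that run with probability at most $\mathbb E[n_\Phi]/D\le1/8$.

With probability at least $1/2-1/8-1/8=1/4$, the two runs therefore return the same feasible set $C$, which contains no special point and has planted cost below 4. Every element $e$ then has a center at distance below 4. This center is not red, because the red quota is zero, and it is not a hub. It is thus an ordinary point of a cloud $A_F$ with $e\in F$. Since $C$ has at most $t$ blue points, the reduction accepts. Hence Set Cover is in RP, and $\mathrm{NP}=\mathrm{RP}$. ∎
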